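# A Cascade of Population Thresholds for the (1,λ)-CoEA on the Diagonal Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DIAGONAL game, a design and a test are bit strings of length $n$, and the only feedback is whether the design passes the test. Lehre and Lin showed that the $(1,\lambda)$-CoEA with mutation rate $\chi/n$ gets within distance $\delta n$ of the optimum in $O(\lambda n)$ expected evaluations. Their theorem needs $\chi<1$, $\lambda=\Omega(n^{4/(1-\chi)})$, a fixed starting point and periodic restarts.

We prove the same runtime for every constant $\chi>0$ and every $\lambda\ge\sqrt n\ln n$, with random initialisation and no restarts. For $\lambda=o(\sqrt n/\ln n)$ the runtime is superpolynomial. The exact optimum takes $\Theta(n)+e^{\Theta(n/\lambda)}$ expected generations, so the best population size finds it in $\Theta(n^2/\log n)$ evaluations. Between these regimes lie infinitely many thresholds: for each fixed $k\ge1$, reaching distance $n\lambda^{-1/k}$ takes $\Theta(n)+\exp(\Theta(n\lambda^{1/k-2}))$ expected generations.

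## 1 Introduction

Competitive coevolutionary algorithms (CoEAs) improve candidate designs together with the tests that evaluate them. The approach goes back at least to Hillis's work on sorting networks [5]. It depends on the two sides remaining comparable in strength. If one side gets too far ahead, all comparisons have the same outcome and selection stops working. This failure is called disengagement [1].

Runtime analyses of competitive CoEAs are recent, and the first ones treated bilinear games [7, 4]. Lehre and Lin [8] introduced DIAGONAL as a benchmark with binary payoffs. Their main theorem assumes constants $\chi,\delta\in(0,1)$ and $\lambda\ge(264(2-\delta)n)^{4/(1-\chi)}$. It states that the $(1,\lambda)$-CoEA, started at $(0^n,0^n)$ and restarted there every $8(2-\delta)n$ generations, finds a $\delta$-approximation in at most $24(2-\delta)\lambda n$ expected evaluations. This bound always exceeds $n^5$. Their experiments succeed with $\lambda=n$, and they ask for sharper bounds and for an analysis without the fixed start.

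The same authors later proved that a different algorithm, the population-based PDCoEA, finds the optimum of DIAGONAL in polynomial time with high probability, while RLS-PD and $(1+1)$-CoEAs fail [9]. We know of no improvement of their bound for the $(1,\lambda)$-CoEA. For the classical $(1,\lambda)$ EA on OneMax, by comparison, the critical population size is known precisely and is logarithmic [11].

This leaves two questions.

1. How many offspring does the $(1,\lambda)$-CoEA need if it must recover from disengagement by itself?
2. How close to the optimum can it get with a given number of offspring?

### Our Contributions

We answer both questions for every constant $\chi>0$. The table gives the expected number of generations under uniform initialisation and without restarts. It follows from Theorems 2 and 3.

| Target distance | $\Theta(n)$ if | Superpolynomial if |
|---|---|---|
| $\delta n$ | $\lambda\ge\sqrt n\ln n$ | $\lambda=o(\sqrt n/\ln n)$ |
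| $n\lambda^{-1/k}$ (fixed $k$, $\lambda\ge\lambda_0$) | $\lambda\ge C(n/\ln n)^{k/(2k-1)}$ | $\lambda=o\big((n/\ln n)^{k/(2k-1)}\big)$ |
| $0$ | $\lambda\ge Cn/\ln n$ | $\lambda=o(n/\ln n)$ |

Here $C$ and $\lambda_0$ are constants. The guarantee for a $\delta$-approximation thus falls from more than $n^5$ evaluations to $O(n^{3/2}\log n)$, and no choice of $\lambda$ improves the exponent $3/2$. The upper bounds hold from every initial pair at an additive cost of $O(n\log n)$ generations. The superpolynomial lower bounds also hold with the restarts of [8].

The analysis in [8] takes $\lambda$ so large that a whole run is likely to avoid disengagement. We allow disengagement and bound the ground that it loses.

## 2 Preliminaries

Let $\chi>0$ be constant and $n$ sufficiently large. Put $\rho=\chi/n$ and $c_0=e^{-2\chi}$, so that $(1-\rho)^n\ge c_0$. The letters $c,C$ denote positive constants that may change between occurrences. They depend only on $\chi$ and on quantities declared constant, never on $n$, $\lambda$ or the current state. We write $\mathrm E[V;\mathcal E]$ for $\mathrm E[V\mathbf 1_{\mathcal E}]$.

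### 2.1 The Game and the Algorithm

For a design $x\in\{0,1\}^n$ and a test $y\in\{0,1\}^n$, the payoff $\mathrm{DIAGONAL}(x,y)$ is $1$ if $|x|_1\ge|y|_1$ and $0$ otherwise. The design maximises the payoff and the test minimises it. As in [8], the optimum is $(1^n,1^n)$.

**The $(1,\lambda)$-CoEA [8].** The algorithm stores one pair $(x,y)$, and the two strings take turns as the *mover*. Either may move first. One generation does the following.

1. Create $\lambda$ independent offspring of the mover, flipping each bit independently with probability $\rho$.
2. Evaluate each offspring against the other string.
3. Replace the mover by an offspring with the best payoff for its side, breaking ties uniformly at random.

The runtime is $\lambda$ times the number of generations. Let $X_t$ and $Y_t$ be the numbers of ones after $t$ generations, and define
$$H_t=2n-X_t-Y_t,\qquad T_m=\inf\{t\ge0: H_t\le m\}.$$
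A $\delta$-approximation is a pair with $H_t<\delta n$, so its hitting time lies between $T_{\delta n}$ and $T_{\delta n/2}$. A *standard start* is either a uniformly random pair or $(0^n,0^n)$. For integers $k\ge1$, put
$$M_k=n\lambda^{-1/k},\qquad \Gamma_k=n\lambda^{1/k-2}.$$

**Definition 1.** The design is the *leader* if $X_t\ge Y_t$, and otherwise the test is. The other string is the *trailer*. Let $B_t$ be the number of zeros of the leader. The *gap* $G_t\ge1$ is $X_t-Y_t+1$ if the design leads and $Y_t-X_t$ otherwise. The *level* is
$$R_t=\min\{n-X_t,\;n-Y_t+\tfrac12\}\in\{B_t,\;B_t+\tfrac12\}.$$

The trailer has $B_t+G_t$ or $B_t+G_t-1$ zeros.

**Definition 2.** The *gain* of an offspring is its number of ones minus that of its parent. An offspring *wins* if it would lead. This means that its gain is at least $d$, where $d=G_t$ if the mover trails and $d=1-G_t$ if it leads. A generation is an *overtake* if the trailer moves and has a winning offspring.

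An overtake is called crossing the diagonal in [8]. It decreases the level by at least $1/2$.

### 2.2 Drift Analysis Toolbox

We use additive drift [3] in the following form, which is obtained by summing conditional expectations.

**Theorem 1 (Additive drift).** Let $(\Phi_i)$ be a bounded non-negative process adapted to $(\mathcal F_i)$, let $\tau$ be a stopping time, and let $\alpha>0$.

1. Let $\Delta_i\ge0$ be random costs. If $\mathrm E[\Phi_i-\Phi_{i+1}\mid\mathcal F_i]\ge\alpha\,\mathrm E[\Delta_i\mid\mathcal F_i]$ whenever $i<\tau$, then $\alpha\,\mathrm E\big[\sum_{i<\tau}\Delta_i\big]+\mathrm E[\Phi_\tau;\tau<\infty]\le\mathrm E[\Phi_0]$.
2. If $\tau$ is almost surely finite and $\mathrm E[\Phi_i-\Phi_{i+1}\mid\mathcal F_i]\le\alpha$ whenever $i<\tau$, then $\alpha\,\mathrm E[\tau]\ge\mathrm E[\Phi_0-\Phi_\tau]$.

Our lower bounds use an exponential potential, following the method behind the negative drift theorems [2, 10]. Our upper bounds use concave potentials for a process with almost no drift, a technique associated with Lamperti [6].

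### 2.3 Characteristic Lemmas

The offspring are independent and identically distributed. The law of the process is therefore unchanged if we **select the first winning offspring, or the first offspring if none wins**. We use this rule throughout. All proofs are in the appendix.

Let $U_a$ be the gain of one mutation of a string with $a$ zeros, and let $w_a(j)=\binom aj\rho^j$.

**Lemma 1.** For integers $i,j\ge0$:

1. $c_0w_a(j)\le\Pr(U_a=j)\le\Pr(U_a\ge j)\le w_a(j)$, and $\Pr(U_a=-j)\ge c_0w_{n-a}(j)$.
2. If $j\le a$, then $w_a(j+i)\le w_a(j)\,(\rho(a-j))^i\,\dfrac{j!}{(j+i)!}\le w_a(j)\,\dfrac{\chi^i}{i!}$.

Below, primes denote values after the generation or round under consideration.

**Lemma 2.** Consider one generation from any state. Let the mover have $a$ zeros, let $J$ be the selected gain, and let $F$ be the number of bits flipped in the first offspring.

1. $J\ge-F$. Hence $H$ and $R$ increase by at most $F$.
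2. Given that some offspring wins, $J$ has the law of $U_a$ conditioned on $U_a\ge d$. Given that none wins, it has the law of $U_a$ conditioned on $U_a<d$.
3. Given an overtake, $\Pr(G'=1)\ge c_0$, and $\Pr(G'=j)\le c_0^{-1}(\rho B)^{j-1}/j!$ for all $j\ge1$.
4. There is a random variable $Z\ge0$ with $|B'-B|\le Z$, $G'-G\le Z$ and $\mathrm E[e^{3Z}]\le C$.

Part 3 sharpens the observation in [8] that few of the offspring that cross the diagonal go far beyond it. Part 4 extends to any bounded number of generations, with $Z$ the sum of the individual variables.

A *round* is two consecutive generations. Each string moves once, so all offspring can be drawn at the start of the round. Let $U^{\rm l}$ and $U^{\rm t}$ be the gains of the first offspring of the initial leader and the initial trailer, and put $\xi=U^{\rm l}-U^{\rm t}$. For a round, $F$ denotes the total number of bits flipped in these two offspring. The round is *free* if $F<G$ and it contains no overtake.

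**Lemma 3.** In a free round, $G'=G+\xi$ and $B'=B-U^{\rm l}$. Without conditioning on the round being free, we have
$$\mathrm E[-U^{\rm l}]=\chi(1-2B/n),\qquad -2\rho G\le\mathrm E[\xi]\le-2\rho(G-1),$$
$$\Pr(F=1,\ \xi=-1)\ge c_0^2\chi,\qquad \Pr(F\ge j)\le(2\chi)^j/j!.$$

So during disengagement the gap behaves almost like an unbiased random walk, while mutation moves both strings towards $n/2$ ones.

## 3 Small Populations Cannot Solve Diagonal Efficiently

We first describe the obstacle informally. With about $M_k$ zeros, a mutation gains $k$ with probability $\Theta(1/\lambda)$. An overtake then opens a gap of $k$ with probability $\gamma=\Theta(\lambda^{1/k-1})$, and the opponent fails to answer with constant probability. Among $1/\gamma$ such failures, one typically lasts about $1/\gamma^2$ generations, which undoes the progress made between them. Passing this region therefore requires about $\gamma^2M_k=\Theta(\Gamma_k)$ lucky stretches in succession.

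The next lemma is the rigorous version.

**Lemma 4 (Barrier).** Let $\kappa\in(0,1/2)$ be constant. Suppose that an integer $k\ge1$ and reals $A,L$, all of which may depend on $n$, satisfy
$$k\le L\le A/k,\qquad A+2L\le(\tfrac12-\kappa)n,\qquad \kappa\le\lambda\frac{(\rho A)^k}{k!}\le\frac1\kappa .$$
If $B_0\ge A+2L$, then for all $t\ge1$,
$$\Pr\Big(\min_{t'\le t}B_{t'}\le A\Big)\le Ct\exp\Big(-\frac{cLn^2}{\lambda^2A^2}\Big).$$

**Theorem 2.** Let $\delta\in(0,1)$ and the integer $k\ge1$ be constants, and use a standard start. For all $t\ge1$:

1. For every $\lambda\ge1$, we have $\mathrm E[T_{\delta n}]\ge cn$ and $\Pr(T_{\delta n}\le t)\le Ct\exp\big(-cn/(\lambda^2\ln(2\lambda))\big)$.
2. For $\lambda\ge12^k$ and $m\le M_k$, we have $\Pr(T_m\le t)\le Ct\,e^{-c\Gamma_k}$.

The tail bounds are linear in $t$. By a union bound over runs, they remain true if the algorithm is periodically restarted from a standard start.

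## 4 Larger Populations Solve Diagonal Without Restarts

We divide the analysis into three phases: recovering from disengagement, advancing by overtakes, and removing the last zeros. The process may return to an earlier phase many times.

### 4.1 Phase 1: Recovering from Disengagement

**Lemma 5.** There is an integer constant $r\ge2$ with the following property. Let $m\ge n/\lambda$, and let $\mathcal Z_m$ be the set of states with $B\le m$ and $G\le r$. Let $\sigma$ be the first time at which the state is in $\mathcal Z_m$ or an overtake has just been completed. Put $N=\max_{t\le\sigma}(R_t-R_0)$. From every state and for all $u>0$,
$$\mathrm E[\sigma]\le Cn\ln\Big(1+\frac{G_0}{\sqrt n}\Big)\le CG_0\sqrt n,\qquad \Pr(N>u)\le\frac{CG_0}{\sqrt u}.$$

The loss $N$ can have a large mean, but its fourth root has mean $O(G_0)$. For this reason, Phase 2 measures progress by a modification of $R^{1/4}$.

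### 4.2 Phase 2: Advancing by Overtakes

A *miss* is a generation that directly follows an overtake and is not itself an overtake. For an integer $1\le b\le n$, put $\mu=\rho b$ and
$$q(b)=\sum_{j\ge1}\frac{\mu^{j-1}}{(j-1)!}\exp\Big(-\frac{c_0\lambda\mu^j}{2\,j!}\Big).$$
This function controls the probability of a miss, weighted by the gap that the miss leaves.

**Lemma 6.** Let $\lambda\ge3$.

1. Condition on a state at time $t$ with $B_t=b\ge1$ and on generation $t+1$ being an overtake. Then
$$\mathrm E[G_{t+2};\ \text{generation }t+2\text{ is a miss}]\le C\big(q(b)+e^{-\sqrt b}\big).$$
2. $q(b)\le Cn\ln\lambda/(\lambda b)$.
3. For each constant integer $k\ge2$, there is a constant $K_1\ge1$ such that
$$q(b)\le C\lambda^{1/k-1}(1+b/M_k)^{-3/4}\qquad\text{for }b\ge K_1n(\ln\lambda/\lambda)^{1/(k-1)}.$$

The next lemma turns a bound on $q$ into a bound on time.

**Lemma 7.** There are constants $m_0,\gamma_0,K_0>0$ with the following property. Let $\lambda\ge3$, $m\ge\max\{m_0,n/\lambda\}$, $0<M\le n$ and $0<\gamma\le\gamma_0$. Suppose that
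$$q(b)\le\gamma(1+b/M)^{-3/4}\qquad\text{for all integers }m<b\le n,$$
and put $\Gamma=K_0\gamma^2M$. Then, from every state, there is a stopping time $S$ with $H_S\le2m+r$ and $\Pr(G_S\le r)\ge c_0$ that satisfies both
$$\mathrm E[S]\le Cn\ln(2+G_0/\sqrt n)+Cn(M/n)^{1/4}e^{2\Gamma},\tag{1}$$
$$\mathrm E[S]\le Cn^{3/4}e^{\Gamma}(1+H_0).\tag{2}$$

Bound (1) covers the first approach to the target. Bound (2) covers the return after a failed attempt to finish.

### 4.3 Phase 3: Reaching the Optimum

**Lemma 8.** Suppose that $G_0\le r$ and $H_0\le h\le n/2$. Then
$$\Pr(T_0\le h+3r)\ge\exp\big(-C(1+n/\lambda+h^2/n)\big).$$

Combining the three phases with Theorem 2 gives the main result.

**Theorem 3.** Let $\chi>0$, $\delta\in(0,1)$ and the integer $k\ge1$ be constants. There are constants $\lambda_0,K,c,C>0$ such that the following holds for all $\lambda\ge\lambda_0$. Run the $(1,\lambda)$-CoEA on DIAGONAL from a standard start, without restarts.

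1. For the target $\delta n$,
$$c\Big(n+\exp\frac{cn}{\lambda^2\ln\lambda}\Big)\le\mathrm E[T_{\delta n}]\le Cn\exp\frac{Cn\ln^2\lambda}{\lambda^2}.$$
2. Let $\underline M_1=0$, and let $\underline M_k=Kn(\ln\lambda/\lambda)^{1/(k-1)}$ if $k\ge2$. For every $m$ with $\underline M_k\le m\le M_k$,
$$c\big(n+e^{c\Gamma_k}\big)\le\mathrm E[T_m]\le C\big(n+e^{C\Gamma_k}\big).$$
In particular, $c(n+e^{cn/\lambda})\le\mathrm E[T_0]\le C(n+e^{Cn/\lambda})$.

From an arbitrary initial pair, the upper bounds hold with an additional term $Cn\ln n$.

**Corollary 1.** From a standard start, the following hold.

1. The expected runtime for a $\delta$-approximation is $\Theta(\lambda n)$ if $\lambda\ge\sqrt n\ln n$, and superpolynomial if $\lambda=o(\sqrt n/\ln n)$. Its minimum over $\lambda$ is $\Omega(n^{3/2}/\log n)$ and $O(n^{3/2}\log n)$.
2. $\mathrm E[T_0]$ is polynomially bounded if and only if $\lambda=\Omega(n/\log n)$. The minimum over $\lambda$ of the expected runtime $\lambda\,\mathrm E[T_0]$ is $\Theta(n^2/\log n)$.
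3. Let $\lambda=\lfloor n^\beta\rfloor$ for a constant $\beta$ with $\frac{k+1}{2k+1}\le\beta<\frac k{2k-1}$. The algorithm reaches distance $O(n^{1-\beta/k}\log^{1/k}n)$ in $O(n)$ expected generations, but needs $\exp(n^{\Omega(1)})$ expected generations to reach distance $n^{1-\beta/k}$.

The accuracy attainable in polynomial time therefore jumps at $\beta=2/3,\,3/5,\,4/7,\dots$. For example, as $\beta$ passes $2/3$, the attainable distance falls from about $n^{2/3}$ to about $n^{1/3}$.

## 5 Discussion and Conclusion

The $(1,\lambda)$-CoEA needs neither restarts nor a special starting point on DIAGONAL. Its performance depends on whether overtakes gain more ground than disengagement loses. This balance gives the threshold $\sqrt n$ for approximation, up to logarithmic factors, and the threshold $\Theta(n/\log n)$ for exact optimisation.

Theorem 3 proves the $O(\lambda n)$ behaviour observed for $\lambda=n$ in the experiments of [8]. Those experiments also show a marked slowdown for larger $\chi$. For $\lambda=n$ and each fixed $\chi$, this slowdown is bounded by a factor independent of $n$, although our bound on that factor grows quickly with $\chi$.

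For the target $\delta n$, a factor of order $\log^2n$ remains between our necessary and sufficient population sizes. Non-constant $\chi$ and the more general boundaries proposed in [8] also remain open.

## Appendix: Omitted Proofs

### Proof of Lemma 1

Flipping exactly $j$ zeros and nothing else has probability $w_a(j)(1-\rho)^{n-j}\ge c_0w_a(j)$. The same argument applies to ones. A gain of at least $j$ requires some $j$ zeros to flip, and a union bound gives $w_a(j)$. Part 2 follows from $w_a(l+1)=w_a(l)\,\rho(a-l)/(l+1)$. ∎

### Proof of Lemma 2

(1) If the first offspring is not selected, then it loses and the selected offspring wins. So $J$ is always at least the gain of the first offspring.

(2) Condition on which offspring win, and use independence.

(3) After an overtake, $G'=J-d+1$. By part 2 and Lemma 1, $\Pr(G'=1)\ge c_0$ and
$$\Pr(G'=j)\le\frac{w_a(d+j-1)}{c_0w_a(d)}\le\frac{(\rho(a-d))^{j-1}\,d!}{c_0\,(d+j-1)!}\le\frac{(\rho B)^{j-1}}{c_0\,j!}.$$
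The last step uses $a-d\le B$ and $d\ge1$.

(4) Let $Z=G'$ on an overtake and $Z=|J|$ otherwise. On an overtake the old leader becomes the trailer, so $0\le B-B'\le G'$. Thus $Z$ bounds the stated changes in both cases.

Overtakes contribute at most $C$ to $\mathrm E[e^{3Z}]$, by part 3. Generations without a winner select the first offspring and contribute at most $\mathrm E[e^{3F}]\le C$. If the leader moves and has a winner, then $J$ is $U_a$ conditioned on an event of probability at least $c_0$. This case contributes at most $\mathrm E[e^{3F}]/c_0$. ∎

### Proof of Lemma 3

Consider a free round. If the leader moves first, its first offspring wins because $U^{\rm l}\ge-F\ge1-G$. The trailer then has no winner. If the trailer moves first, it has no winner and the gap becomes $G-U^{\rm t}$. The leader's first offspring then wins because $G+\xi\ge G-F\ge1$. In either order both first offspring are selected, which gives the formulas for $G'$ and $B'$.

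The expectations follow from $\mathrm E[U_a]=\rho(2a-n)$. The leader's ones and the trailer's zeros number at least $n$ in total. Flipping exactly one of these bits and no other has probability at least $n\rho c_0^2$, and gives $F=1$ and $\xi=-1$. Finally, $F\sim\mathrm{Bin}(2n,\rho)$. ∎

### Proof of Lemma 4

Put $\gamma=n/(\lambda A)$. Since $\kappa\le\lambda(\rho A)^k/k!\le e^\chi\lambda\rho A$, we have $\gamma\le C$. From $(a-k)^k/k!\le\binom ak\le a^k/k!$ (the lower bound for $a\ge k$) and $k\le L\le A/k$, we obtain, for $i\ge0$,
$$\lambda w_a(k)\ge\kappa\ \ \text{if }a\ge A+L,\qquad \lambda w_a(k)\le e^{3+i}/\kappa\ \ \text{if }a\le A+2L+k+i.\tag{3}$$

Let $s$ be a large integer constant, fixed below. Define $\psi$ on the integers by $\psi(g)=0$ for $g\le k+s$ and
$$\psi(k+s+j)=j-1+2^{-j}\qquad(j\ge0).$$
This function is non-decreasing, convex and 1-Lipschitz. Its second difference at $k+s+j$ is $2^{-j-1}$.

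Divide the run into steps, and stop once a step ends with $B<A+L$. The type of a step depends on its initial state.

- A *high* step has $B>A+2L$ and lasts one generation.
- A *wide* step has $B\le A+2L$ and $G>k+s$, and lasts one round.
- A *narrow* step has $B\le A+2L$ and $G\le k+s$. It ends after four generations or as soon as $G>k+s$, whichever comes first.

Write $\Delta B$ and $\Delta\psi$ for the changes of $B$ and $\psi(G)$ in a step.

**Wide steps.** Let $G=k+i$ with $i>s$, and let $\mathcal E$ be the event that the round is not free. Until $s$ is fixed, the constants do not depend on it.

Put $j=\lceil i/2\rceil$. If $F<i/2$, then $\mathcal E$ requires an offspring of the trailer to gain at least $G-F$, and hence at least $k+j$. By Lemmas 1 and 3 and by (3),
$$\Pr(\mathcal E)\le\frac{(2\chi)^j}{j!}+\frac{e^{3+i}\chi^j}{\kappa\,j!}\le Ce^{-4i}.$$

Let $V=Z+F+i\mathbf 1_{\mathcal E}$. It bounds $|\Delta B|$, $|\xi|$ and $|U^{\rm l}|$. It also bounds $|\Delta\psi|$, because $\psi(G)$ rises by at most $Z$, falls by at most $F$ in a free round, and never falls by more than $\psi(G)\le i$. Hölder's inequality gives $\mathrm E[e^V]\le C$. Cauchy–Schwarz then gives $\mathrm E[V;\mathcal E]\le Ce^{-2i}$.

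By convexity,
$$\psi(G+\xi)-\psi(G)\ge\big(\psi(G+1)-\psi(G)\big)\xi+2^{-(i-s)-1}\mathbf 1_{\{\xi=-1\}}.$$
Lemma 3 now yields
$$\mathrm E[\Delta B]\ge2\kappa\chi-Ce^{-2i},\qquad \mathrm E[\Delta\psi]\ge-2\rho G+c_0^2\chi\,2^{-(i-s)-1}-Ce^{-2i}.$$
Fix $s$ so large that, for all $i>s$,
$$\mathrm E[\Delta B]\ge\kappa\chi,\qquad\mathrm E[\Delta\psi]\ge-2\rho G.\tag{4}$$

**Narrow steps.** We claim that a narrow step ends with $G>k+s$ with probability at least $c\gamma$. Consider the following sequence of at most four generations.

(a) If the leader moves first, its first offspring is a copy. This has probability at least $c_0$. Now the trailer is to move. If $G\ge k$, skip to (d).

(b) The trailer overtakes and leaves gap $1$. It has $a\ge A+L$ zeros and $G<k$, so Lemma 1 and (3) give $\lambda w_a(G)\ge e^{-\chi}\lambda w_a(k)\ge e^{-\chi}\kappa$. Hence an overtake has probability at least $c$. Given an overtake, the new gap is $1$ with probability at least $c_0$.

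(c) The former leader overtakes and leaves gap $k$. It has $a\in[A+L,3A]$ zeros, so an overtake again has probability at least $c$. Given an overtake, the gain is $k$ with probability at least $c_0w_a(k)/w_a(1)\ge c_0\kappa/(\lambda\rho a)\ge c\gamma$.

(d) The trailer, facing a gap of at least $k$, has no winner and gains $-(s+1)$. It has $a\le A+2L+k+s$ zeros. One offspring wins with probability $p\le\min\{C/\lambda,\,1-c_0\}$, so none wins with probability $(1-p)^\lambda\ge e^{-\lambda p/c_0}\ge c$. Since $k\le\sqrt n$, we have $n-a\ge n/4$. The required gain therefore has conditional probability at least $c_0w_{n-a}(s+1)\ge c$.

Multiplying these probabilities proves the claim.

**The potential.** For a small constant $\epsilon>0$, put $\theta=\epsilon^2\gamma$ and $\eta=\epsilon^3\gamma^2$. Then $\eta\le\theta\le1/4$, $\theta^2=\epsilon\eta$ and $\eta=\epsilon\theta\gamma$. Define
$$W=e^{-\eta B}\big(1+e^{-\theta\psi(G)}\big).$$
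We may assume that $\eta L$ exceeds a sufficiently large constant, since otherwise the lemma is trivial.

For a wide step, use $e^{-y}\le1-y+y^2e^{|y|}$, together with (4) and $\mathrm E[e^V]\le C$. For small $\epsilon$,
$$\mathrm E[e^{-\eta\Delta B}]\le1-\eta\kappa\chi+C\theta^2\le1-\eta\kappa\chi/2,\qquad \mathrm E[e^{-\eta\Delta B-\theta\Delta\psi}]\le1+2\rho G\theta .$$
Since $G\le k+s+1+\psi(G)$, we have $G\theta e^{-\theta\psi(G)}\le k+s+2$. Also $k/n\le1/L$. Therefore
$$e^{\eta B}\,\mathrm E[W'-W]\le-\eta\kappa\chi/2+C/L\le0.$$

A narrow step starts with $W=2e^{-\eta B}$. With probability at least $c\gamma$ it ends with $\psi\ge1/2$, and then $1+e^{-\theta\psi}\le2-\theta/4$. So, for small $\epsilon$,
$$e^{\eta B}\,\mathrm E[W'-W]\le-c\theta\gamma+2\,\mathrm E[e^{\eta Z}-1]\le-c\theta\gamma+C\eta\le0.$$

For a high step, Lemma 2(4) gives $\mathrm E[W']\le Ce^{-\eta(A+2L)}$.

After $t$ steps, the stopped process thus satisfies $\mathrm E[W]\le(2+Ct)e^{-\eta(A+2L)}$. On stopping, $W\ge e^{-\eta(A+L)}$. By Markov's inequality, the process stops within $t$ steps with probability at most $Cte^{-\eta L}$.

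If it does not stop, reaching $B\le A$ within $t$ generations requires a drop of at least $L$ inside one of the first $t$ steps. By Lemma 2(4), this has probability at most $Cte^{-L}$. Since $\eta=\epsilon^3n^2/(\lambda A)^2\le1$, the lemma follows. ∎

### Proof of Theorem 2

Note that $H\le m$ implies $B\le m/2$. For each constant $\alpha<1/2$, a standard start has $B_0\ge\alpha n$ with probability at least $1-e^{-cn}$, by Chernoff's bound. This error term is absorbed by the claimed tail bounds.

(1) We have $\mathrm E[B_0]\ge n/2-\sqrt n$, and $B$ falls by at most $C$ per generation in expectation. Theorem 1(2) gives $\mathrm E[T_{\delta n}]\ge cn$.

For the tail bound we may assume $\lambda\le n$. Fix constants $\delta/2=\alpha_1<\alpha_2<\alpha_3<1/2$. Suppose first that $\lambda$ exceeds a sufficiently large constant. Let $j$ be the largest integer with $\lambda(\chi\alpha_2)^j/j!\ge1$. Then $j=O(\ln\lambda)$, and $j\to\infty$ as $\lambda\to\infty$. By maximality,
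$$\lambda\frac{(\chi\alpha_1)^j}{j!}<\Big(\frac{\alpha_1}{\alpha_2}\Big)^j\,\frac{j+1}{\chi\alpha_2}\le1.$$
Hence some $A\in[\alpha_1n,\alpha_2n]$ satisfies $\lambda(\rho A)^j/j!=1$. If instead $\lambda$ is below that constant, take $j=1$ and $A=\alpha_1n$, so that $\lambda\rho A=\Theta(1)$.

In both cases apply Lemma 4 with $j$ in place of $k$ and with $L=\min\{\alpha_1,(\alpha_3-\alpha_2)/2\}\,n/j$. The resulting exponent is $\Omega(n/(\lambda^2j))$, as required.

(2) If $M_k<k^2$, then $\Gamma_k\le M_k=O(1)$ and the claim is trivial. Otherwise apply Lemma 4 with $A=M_k$ and $L=A/k$. We have $A+2L\le n/4$, $\lambda(\rho A)^k/k!=\chi^k/k!$ and $Ln^2/(\lambda A)^2=\Gamma_k/k$. ∎

### Proof of Lemma 5

**Large gaps.** For an integer $\ell\ge1$, define
$$f(g)=\ell\ln\Big(1+\frac g{\sqrt\ell}\Big)+\frac{\sqrt\ell\,g}{1+g}\qquad(g\ge0),$$
and put $f(g)=2\sqrt\ell\,g$ for $g<0$. Then $f$ is increasing, concave and $2\sqrt\ell$-Lipschitz, and $|f''|$ is decreasing on $(0,\infty)$.

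Use the potential $f(G)$, set to zero after a round that contains an overtake. Consider a round with $G>r$. If $F<G$, Lemma 3 shows that the new potential is at most $f(G+\xi)$. If $F\ge G$, it is at most
$$f(G+Z)\le f(G+\xi)+2\sqrt\ell\,(Z+F).$$
Moreover,
$$f(G+\xi)\le f(G)+f'(G)\xi-\tfrac12|f''(G)|\,\mathbf 1_{\{\xi=-1\}}.$$
By Lemma 3 and Cauchy–Schwarz, the expected change of the potential is at most
$$-\frac{\rho G\ell}{\sqrt\ell+G}-\frac{c_0^2\chi}2\Big(\frac\ell{(\sqrt\ell+G)^2}+\frac{2\sqrt\ell}{(1+G)^3}\Big)+C\sqrt\ell\,\sqrt{\frac{(2\chi)^G}{G!}}.$$
Choose $r$, independently of $\ell$, so that the term containing $(1+G)^{-3}$ outweighs the last term for all $G>r$. The expected change is then at most $-c$ when $r<G\le\sqrt\ell$. For $\ell=n$, it is at most $-c$ for all $G>r$.

A *return* runs rounds until one contains an overtake or ends with $G\le r$. It is empty if $G_0\le r$. Let $\sigma'$ be its length in generations. Theorem 1 with $\ell=n$ gives
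$$\mathrm E[\sigma']\le Cn\ln(1+G_0/\sqrt n).$$

For general $\ell$, let $\sigma''\le\sigma'$ be the time obtained by also stopping at the first round boundary with $G>\sqrt\ell$. If $\sigma''<\sigma'$, the potential at $\sigma''$ is at least $\ell\ln2$. Theorem 1 gives
$$c\,\mathrm E[\sigma'']+\ell\ln2\cdot\Pr(\sigma''<\sigma')\le f(G_0).$$
Hence $\mathrm E[\min\{\sigma',\ell\}]\le CG_0\sqrt\ell$.

**Small gaps.** A *trial* is a block of $2r$ generations starting with $G\le r$. We claim that, with probability at least $c$, a trial contains an overtake or visits $\mathcal Z_m$.

While $G\ge2$, a round with $F=1$ and $\xi=-1$ either contains an overtake or reduces $G$ by one. Each such round has probability at least $c_0^2\chi$, and at most $r-1$ are needed. Once $G=1$, the leader, if it is to move, is copied with probability at least $c_0$. Then either the state is in $\mathcal Z_m$, or the trailer has more than $n/\lambda$ zeros and overtakes with probability at least $1-e^{-c_0\chi}$. This proves the claim.

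**Combining the two.** Alternate returns and trials. The expected number of trials begun before $\sigma$ is $O(1)$. Given the history at the start of a trial, the expected gap at its end is $O(1)$ by Lemma 2(4). So a trial and the next return have expected length $O(\sqrt n)$, or $O(\sqrt\ell)$ if the return's length is truncated at $\ell$. Since $G_0\ge1$, summing gives
$$\mathrm E[\sigma]\le Cn\ln(1+G_0/\sqrt n),\qquad \mathrm E[\min\{\sigma,\ell\}]\le CG_0\sqrt\ell.$$

By Lemma 2(1), $N$ is at most the total number of bits flipped in first offspring up to time $\sigma$. Each generation contributes $\chi$ in expectation. For $u\ge1$ and $\ell=\lceil u\rceil$, Wald's identity and Markov's inequality give
$$\Pr(N>u)\le\Pr(\sigma\ge\ell)+\frac\chi u\,\mathrm E[\min\{\sigma,\ell\}]\le\frac{CG_0}{\sqrt u}.$$
For $u<1$ the bound is trivial. ∎

### Proof of Lemma 6

(1) After the overtake, the former leader is to move and has $b$ zeros. The gap equals $j$ with probability at most $c_0^{-1}\mu^{j-1}/j!$.

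Given this gap and a miss, the selected gain is $U_b$ conditioned on an event of probability at least $c_0$. So the next gap has mean at most $j+\chi/c_0\le Cj$.

For $j\le\sqrt b$ we have $w_b(j)\ge\mu^j/(2\,j!)$, so a miss has probability at most $\exp(-c_0\lambda\mu^j/(2\,j!))$. These values of $j$ contribute at most $Cq(b)$. The others contribute at most $C\sum_{j>\sqrt b}\chi^{j-1}/(j-1)!\le Ce^{-\sqrt b}$.

(2) Put $y_j=\lambda\mu^j/j!$, so that
$$\lambda\mu\,q(b)=\sum_{j\ge1}j\,y_je^{-c_0y_j/2}.$$
For $j\ge2\chi$ we have $y_{j+1}\le y_j/2$. Summing over dyadic ranges of $y_j$ therefore gives $\sum_jy_je^{-c_0y_j/2}\le C$. Splitting the sum at any integer $j_0\ge1$ yields
$$\lambda\mu\,q(b)\le Cj_0+C\lambda\mu^{j_0}/j_0!.\tag{5}$$
Take $j_0=\lceil\ln\lambda\rceil$ and use $\chi^{j_0}/j_0!\le e^{e\chi-j_0}$.

(3) Suppose first that $b\ge M_k$. If $b\le n\lambda^{-1/(2k)}$, then (5) with $j_0=2k$ gives $q(b)\le Cn/(\lambda b)$. Otherwise $\ln\lambda\le C\lambda^{1/(8k)}\le C(b/M_k)^{1/4}$, and we use part 2. In both cases,
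$$q(b)\le C\frac n{\lambda b}\Big(\frac b{M_k}\Big)^{1/4}=C\lambda^{1/k-1}\Big(\frac b{M_k}\Big)^{-3/4}.$$

Now suppose that $b<M_k$. The terms of $q(b)$ with $j\ge k$ sum to at most $e^\chi\mu^{k-1}\le C\lambda^{1/k-1}$. For $j<k$ we have
$$y_j\ge c\lambda(b/n)^{k-1}\ge cK_1^{k-1}\ln\lambda.$$
For large $K_1$, these remaining terms sum to at most $C/\lambda$. ∎

### Proof of Lemma 7

**The stopping time.** Let $S$ be the first time at which either the state is in $\mathcal Z_m$, or an overtake from a state with $B\le m$ has just been completed. In both cases $H_S\le2m+r$.

Let $\tau_1<\tau_2<\cdots$ be the times $t$ for which generation $t+1$ is an overtake, with $\tau_i=\infty$ if there are fewer than $i$. Let $\mathcal G_i$ be generated by $\tau_i$ and the history up to time $\tau_i$. Thus $\mathcal G_i$ reveals that the next generation is an overtake, but not its gain.

We show below that $S$ is almost surely finite. The events $\{\tau_i<S,\ B_{\tau_i}\le m\}\in\mathcal G_i$ are disjoint. On each of them, $G_S=1$ with conditional probability at least $c_0$, by Lemma 2(3). Outside their union, $G_S\le r$. Hence $\Pr(G_S\le r)\ge c_0$.

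**The potential.** Define
$$z(u)=\Gamma(1+u/M)^{-1/2},\qquad\phi(v)=\int_0^vu^{-3/4}e^{z(u)}\,du.$$
The function $\phi$ is increasing and concave. Call $i$ *active* if $\tau_i<S$ and $B_{\tau_i}>m$. For active $i$, put
$$\Phi_i=\phi(R_{\tau_i}),\qquad\Delta_i=\min\{\tau_{i+1},S\}-\tau_i.$$
Set both to zero otherwise. The active indices form an initial segment, and $S\le\sigma+1+\sum_i\Delta_i$, where $\sigma$ is the time in Lemma 5.

Fix an active $i$ and condition on $\mathcal G_i$. Write $b=B_{\tau_i}$, $R=R_{\tau_i}$, $z=z(R)$ and
$$\bar g=\mathrm E[G_{\tau_i+2};\ \text{generation }\tau_i+2\text{ is a miss}].$$
Since $b\le R\le2b$, Lemma 6(1) and the hypothesis give
$$\bar g\le C\gamma(1+R/M)^{-3/4}+Ce^{-\sqrt b}=C\sqrt{\frac z{K_0(M+R)}}+Ce^{-\sqrt b}.\tag{6}$$
A miss has probability at most $\bar g$, which is at most $1/2$ for small $\gamma_0$ and large $m_0$.

Without a miss, $\Delta_i=1$ and $\Phi_{i+1}\le\phi(R-\frac12)\le\phi(R)-\frac12\phi'(R)$.

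After a miss, the level at time $\tau_i+2$ is at most $R$. Apply Lemma 5 from that time, and call its variables $\tilde\sigma$ and $\tilde N$. Then $\Delta_i\le2+\tilde\sigma$ and $\Phi_{i+1}\le\phi(R+\tilde N)$. Taking expectations, and integrating the tail bound for $\tilde N$, gives
$$\mathrm E[\Delta_i\mid\mathcal G_i]\le2+C\bar g\sqrt n,\qquad \mathrm E[\Phi_{i+1}-\Phi_i\mid\mathcal G_i]\le\phi'(R)\big(-\tfrac14+C\bar gI\big),\tag{7}$$
where
$$I=\int_0^\infty(1+u/R)^{-3/4}\,e^{z(R+u)-z}\,u^{-1/2}\,du.$$

**Bounding the integral.** Dropping the exponential factor gives $I\le6\sqrt R$. We also have
$$z(R+u)=z\Big(1+\frac u{M+R}\Big)^{-1/2}\le z-\frac z4\min\Big\{1,\frac u{M+R}\Big\}.$$
Splitting the integral at $u=M+R$ gives
$$I\le\sqrt{4\pi(M+R)/z}+6\sqrt R\,e^{-z/4}\le C\sqrt{(M+R)/z}.$$
Together with (6), these two bounds yield $\bar gI\le CK_0^{-1/2}+C\sqrt b\,e^{-\sqrt b}$, with constants independent of $K_0$ and $m_0$. Choose $K_0\ge1$ and $m_0$ so large that (7) gives
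$$\mathrm E[\Phi_i-\Phi_{i+1}\mid\mathcal G_i]\ge\phi'(R)/8.$$

Equation (6) also gives $\bar g\sqrt R\le C(1+\sqrt z)\le Ce^z$. Since $R\le n$,
$$\mathrm E[\Delta_i\mid\mathcal G_i]\le C\sqrt{n/R}\;e^z\le Cn^{3/4}\phi'(R).$$
Theorem 1 now shows that
$$\mathrm E[S]\le\mathrm E[\sigma]+1+Cn^{3/4}\,\mathrm E[\Phi_1].$$

**The two time bounds.** Since $z(u)\le1$ for $u\ge\Gamma^2M$,
$$\Phi_1\le\phi(n)\le4e\,n^{1/4}+4e^\Gamma(\Gamma^2M)^{1/4}\le4e\,n^{1/4}+4e^{2\Gamma}M^{1/4}.$$
With Lemma 5, this proves (1).

Alternatively, $\Phi_1\le4e^\Gamma(R_0+N)^{1/4}$, and Lemma 5 gives
$$\mathrm E[N^{1/4}]\le1+\int_1^\infty CG_0v^{-2}\,dv\le CG_0.$$
Since $R_0,G_0\le H_0+1$ and $\mathrm E[\sigma]\le CG_0\sqrt n$, this proves (2). ∎

### Proof of Lemma 8

We first reach a state in which $G=1$ and the trailer is to move. Until then, require the following moves.

- A trailer with $G\ge2$ selects gain $0$ or $G$. By Lemmas 1 and 2(2), this has probability at least $c_0$. Gain $G$ produces the desired state.
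- A leader with $G\ge2$ has a first offspring of gain $-1$. This offspring wins and reduces $G$ by one. The leader has at least $n/2$ ones, so the probability is at least $c_0\chi/2$.
- A leader with $G=1$ is copied, which has probability at least $c_0$.

With probability at least $c$, we reach the desired state within $2r$ generations and with $H\le h+r$.

From there, require gain exactly $1$ in every generation until the optimum is reached. Each such move decreases $H$ by one and leaves $G=1$ with the trailer to move. Before the optimum, the trailer has $a\ge1$ zeros. By Lemmas 1 and 2(2), the move has probability at least
$$\frac{1-e^{-c_0\lambda\rho a}}{1+w_a(2)/(c_0w_a(1))}\ge\big(1-e^{-c_0\lambda\rho a}\big)e^{-\rho a/c_0}.$$
Each value $a\le h+r$ occurs at most once for each string. The lemma follows by multiplying, because $\sum_{a\le h+r}\rho a\le C(1+h^2/n)$ and
$$-\sum_{a\ge1}\ln\big(1-e^{-c_0\lambda\rho a}\big)\le-\int_0^\infty\ln\big(1-e^{-c_0\lambda\rho u}\big)\,du=\frac{\pi^2n}{6c_0\chi\lambda}.\qquad∎$$

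### Proof of Theorem 3

**Lower bounds.** A tail bound $\Pr(T\le t)\le Cte^{-x}$, applied with $t=\lfloor e^x/(2C)\rfloor$, gives $\mathrm E[T]\ge e^x/(4C)$ whenever this $t$ is positive. Also, $\mathrm E[T]\ge cn$ for all targets in the theorem, since $M_k\le n/2$ for large $\lambda_0$. Theorem 2 therefore gives both lower bounds.

For the upper bounds, put $\Lambda=n\ln(2+G_0/\sqrt n)$. We always have $\Lambda=O(n\ln n)$. A standard start has $\mathrm E[G_0]=O(\sqrt n)$, and hence $\mathrm E[\Lambda]=O(n)$. It suffices to prove the bounds from a fixed state with an extra term $C\Lambda$.

**Part 1.** Apply Lemma 7 with $m=\delta n/3$, $M=n$ and $\gamma=C\ln\lambda/\lambda$. For large $\lambda_0$, its hypotheses follow from Lemma 6(2). Then $T_{\delta n}\le S$, and (1) gives the claim.

**Part 2 for $k\ge2$.** Put
$$m^*=m_0+K_1n(\ln\lambda/\lambda)^{1/(k-1)}.$$
By Lemma 6(3), for large $\lambda_0$ we may apply Lemma 7 with $m=m^*$, $M=M_k$ and $\gamma=C\lambda^{1/k-1}$. Here $\Gamma=\Theta(\Gamma_k)$, and the second term of (1) is $Cn\lambda^{-1/(4k)}e^{2\Gamma}$.

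If $2\Gamma\le(\ln n)/(8k)$, then $\lambda\ge\sqrt n$, since otherwise $\Gamma_k\ge n^{1/(2k)}$. The term is then $O(n)$. If $2\Gamma>(\ln n)/(8k)$, then $n\le e^{16k\Gamma}$ and the term is $e^{O(\Gamma_k)}$. So, for every $\lambda\ge\lambda_0$,
$$\mathrm E[S]\le C\Lambda+Ce^{C\Gamma_k}.\tag{8}$$

For $\lambda\le n$, we have $n(\ln\lambda/\lambda)^{1/(k-1)}\ge\ln n$. Taking $K=3K_1$ then gives $2m^*+r\le\underline M_k$, so $T_m\le S$ for every $m\ge\underline M_k$. For $\lambda>n$, the claim follows from $T_m\le T_0$ and the case $k=1$, which we prove next.

**Part 2 for $k=1$.** Use $m^*$, $S$ and $\Gamma$ from the case $k=2$, and let $h=\lceil2m^*+r\rceil$. For large $\lambda_0$,
$$h\le n/2,\qquad h^2/n\le C(1+n/\lambda),\qquad h\le C(1+n/\lambda)\ln n,\qquad\Gamma\le Cn/\lambda.$$

Divide the run into *attempts*. An attempt lasts until the time $S$ defined from its initial state, and then for $h+3r$ further generations. This division is only part of the analysis; the algorithm is never reset.

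By Lemmas 7 and 8, each attempt visits the optimum with conditional probability at least $p=e^{-C(1+n/\lambda)}$. By (8), the first attempt has expected length at most $C\Lambda+Ce^{Cn/\lambda}$.

Given the history at the start of attempt $i$, Lemma 2(1) bounds the expected value of $H$ at its end by $h+\chi(h+3r)\le Ch$. Under the same conditioning, (2) bounds the expected length of attempt $i+1$ by $Cn^{3/4}e^\Gamma h$. That attempt is needed only if the first $i-1$ attempts fail, which has probability at most $(1-p)^{i-1}$.

All attempts after the first therefore contribute at most
$$\frac{Cn^{3/4}e^\Gamma h}{p}\le Cn^{4/5}e^{Cn/\lambda}\le C\big(n+e^{5Cn/\lambda}\big),$$
where the last step is the weighted AM–GM inequality. Since $\Gamma_1=n/\lambda$ and $T_m\le T_0$, the proof is complete. ∎

### Proof of Corollary 1

(1) The upper bounds follow from Theorem 3(1), since $\ln\lambda/\lambda$ is decreasing for $\lambda\ge3$. The linear and superpolynomial lower bounds follow from Theorem 2(1). For a sufficiently small constant $c'>0$ and $\lambda\le c'\sqrt n/\ln n$, that theorem gives $\Omega(n^2)$ expected generations. For larger $\lambda$, the expected runtime is $\Omega(\lambda n)=\Omega(n^{3/2}/\log n)$.

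(2) For $\lambda<\lambda_0$, the expected time is exponential by Theorem 2(1). For $\lambda\ge\lambda_0$, the equivalence follows from Theorem 3(2) with $k=1$. Taking $\lambda=\lceil Cn/\ln n\rceil$ with $C$ large gives $O(n)$ expected generations. Conversely, $\lambda\le c'n/\ln n$ gives $\Omega(n^2)$ expected generations for small $c'$. Every larger $\lambda$ gives expected runtime $\Omega(\lambda n)=\Omega(n^2/\log n)$.

(3) In this range, $\Gamma_{k+1}=O(1)$ and $\Gamma_k=n^{\Omega(1)}$. Apply Theorem 3(2) with $k+1$ and $m=\underline M_{k+1}$, and Theorem 2(2) with $k$ and $m=n^{1-\beta/k}\le M_k$. ∎
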